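# Bi-Conjugate Gradient Estimates and Padé Approximants Can Converge to the Wrong Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Composite step and look-ahead versions of the Bi-Conjugate Gradient (BCG) method treat bad iterates as exceptions to be stepped over. We show that there may be nothing good to step to, even for a coercive problem and even if only the number $b^TA^{-1}b$ is wanted. For each $\epsilon\in(0,1)$ we construct a vector $b$ and a bounded operator $A=I+S+E$ on an infinite-dimensional real Hilbert space, where $\|E\|\le\epsilon$ and $S$ is skew-symmetric with norm depending on $\epsilon$. In exact arithmetic, with zero initial guess and the usual shadow residual, BCG never breaks down. Yet $b^Tx_n$ converges geometrically to a negative number, although $b^TA^{-1}b>0$. The example comes from a function holomorphic on the closed unit disc whose full diagonal Padé sequence converges to a different function on a smaller disc, apart from a set of Hausdorff dimension zero. This disproves Baker's patchwork conjecture and Stahl's capacity form of the Baker–Gammel–Wills conjecture.

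**Key Words.** Biconjugate Gradients, Composite Steps, Padé Approximation, Baker–Gammel–Wills Conjecture.

**AMS(MOS) subject classification.** 65F10, 41A21, 30E10

## 1. Introduction.

The Bi-Conjugate Gradient (BCG) method solves a nonsymmetric system $Ax=b$ with short recurrences, at the price of minimizing nothing. Individual iterates can be very poor, and some may not exist. The standard remedy is to omit them. The composite step algorithm (CSBCG) of Bank and Chan [4] omits one iterate at a time, and look-ahead methods [8] omit longer runs.

Such a method is useful only if good iterates remain. The convergence analysis of CSBCG in [3] ensures this through an inf-sup hypothesis on the two Krylov subspaces. It is natural to ask whether a simple property of $A$, such as coercivity, guarantees that some selection of iterates converges in some sense.

The least demanding version of this question concerns the scalar $b^Tx_n$, which is the BCG estimate of $b^TA^{-1}b$ (see [22]). Residual norms can be spoiled by components of the problem that the shadow residual does not see, and they depend strongly on its choice [10]. The scalar depends only on the moments $b^TA^lb$, and it is the value of a diagonal Padé approximant. For coercive $A$ the value is taken inside the disc of convergence of a Neumann series. We are therefore asking whether, at a given point in the disc of convergence of a power series, *some* subsequence of the diagonal Padé approximants must converge to the sum.

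In this paper we show that the answer is no. We construct a function for which the *whole* diagonal sequence converges to a wrong value at almost every point of an open subset of that disc. From it we obtain a coercive operator on a Hilbert space for which BCG, in exact arithmetic, has no breakdown of either kind, while no subsequence of its iterates converges even weakly to the solution.

The Padé question has a long history. Baker, Gammel and Wills [2] conjectured that, for a function meromorphic in the unit disc and holomorphic at the origin, a subsequence of the diagonal converges locally uniformly away from the poles. Lubinsky [14] disproved this, and Buslaev [6] gave a holomorphic counterexample. In both examples the obstruction is the presence of spurious poles, which leaves room for two weaker conjectures; see the survey [15].

* Stahl [20] conjectured that a subsequence converges to the function *in capacity*.
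* Baker's *patchwork conjecture* [1] asserts, for functions with finitely many poles in the disc, that finitely many subsequences suffice, one of them converging to the function at each point other than a pole.

To our knowledge both had remained open. Our function is a counterexample to both.

Several other results are close to ours. Wallin [23], Lubinsky [13] and Rakhmanov [19] used lacunary constructions to produce badly divergent subsequences. We borrow their idea of exponentially small terms that act at prescribed degrees, but we have to control every large degree. The full sequence converges in capacity if the function is single-valued with singularities of capacity zero [16, 18]. Stahl [21] extended this to functions with branch points, where the approximants select a cut of minimal capacity. In the variable used below, that cut lies in the convex hull of the singularities, so it does not enter the disc of convergence. Gonchar and Rakhmanov [9] described how such cuts move in an external field. Our idea is to sustain a field by a perpetual supply of spurious poles, and so hold a cut outside the convex hull. For positive results under hypotheses on the Lanczos tridiagonal matrix, see [5].

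Section 2 recalls the connection between BCG and Padé approximation and states the results. Section 3 constructs the function, and Section 4 studies local approximants to its pieces. In Section 5 we show that the Padé denominator follows these local approximants. Section 6 identifies the limit, and Section 7 constructs the linear system.

## 2. BCG and Padé Approximation.

Let $A$ be a bounded invertible operator on a real Hilbert space, with adjoint $A^T$. We always take $x_0=0$ and $\tilde r_0=r_0=b$. The BCG iterates are defined by
$$x_n\in K_n(A,b),\qquad b-Ax_n\perp K_n(A^T,b),$$
where $K_n(A,b)=\operatorname{span}(b,\dots,A^{n-1}b)$. No Lanczos breakdown or pivot breakdown occurs if the Hankel determinants
$$\det\,(b^TA^{p+q}b)_{p,q=0}^{n-1},\qquad \det\,(b^TA^{p+q+1}b)_{p,q=0}^{n-1}\tag{1}$$
are nonzero for all $n$ [4, 11].

If $f$ is holomorphic and zero at infinity, there are polynomials $P$ and $Q\ne0$ with
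$$\deg Q\le n,\qquad Qf-P=O(z^{-n-1}).\tag{2}$$
The quotient $f_n=P/Q$ is unique. It is the $n$-th Padé approximant of $f$ at infinity. A substitution $z=z_0+z_1/u$ turns it into the usual diagonal approximant $[n/n]$ at $u=0$. The following link with BCG is classical.

**LEMMA 2.1.** *Let $A=I-T/\lambda$ be invertible, and let $g(x)=b^T(xI-T)^{-1}b$. Suppose that all Hankel determinants of the moments $b^TT^lb$ are nonzero, and that the monic Padé denominators $Q_n$ of $g$ do not vanish at $\lambda$. Then BCG never breaks down, and $b^Tx_n=\lambda g_n(\lambda)$.*

*Proof.* By a triangular change of basis, the determinants (1) are nonzero multiples of $\det(b^TT^{p+q}b)$ and of
$$\det\big(b^TT^{p+q}(\lambda I-T)b\big)=Q_n(\lambda)\det(b^TT^{p+q}b).$$
By (2), $b^TT^lQ_n(T)b=0$ for $l<n$, so $b-Ax_n=Q_n(T)b/Q_n(\lambda)$. Hence
$$b^Tx_n=\lambda\,b^T(\lambda I-T)^{-1}\big(Q_n(\lambda)I-Q_n(T)\big)b\,/\,Q_n(\lambda)=\lambda g_n(\lambda).\qquad\square$$

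Our main results are the following.

**THEOREM 2.2.** *There exist a function $F$ with real Taylor coefficients, holomorphic on the closed unit disc, an open disc $\Delta\subset\{|u|<1\}$ with real center, a function $F^*$ holomorphic on $\Delta$ with $|F^*-F|\ge1$, and constants $M,\kappa>0$ with the following property. For all large $n$, the diagonal Padé approximant of $F$ satisfies*
$$\big|[n/n](u)-F^*(u)\big|\le e^{-\kappa n}$$
*for all $u\in\Delta$ outside at most $M$ discs of radius $e^{-\kappa n}$.*

The points lying in exceptional discs for infinitely many $n$ form a set of Hausdorff dimension zero. At every other point of $\Delta$ the full sequence tends to $F^*(u)\neq F(u)$, which refutes the patchwork conjecture. Also, no subsequence converges to $F$ in area measure on $\Delta$. Since convergence in capacity implies convergence in area measure, Stahl's conjecture fails as well.

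**THEOREM 2.3.** *Let $0<\epsilon<1$. On a real, separable, infinite-dimensional Hilbert space there are a vector $b\ne0$ and a bounded operator*
$$A=I+S+E,\qquad S^T=-S,\qquad\|E\|\le\epsilon,$$
*such that BCG, in exact arithmetic with $x_0=0$ and $\tilde r_0=b$, never breaks down, and $b^Tx_n$ converges geometrically to a number $\ell$ with*
$$\left|\frac{\ell}{b^TA^{-1}b}+1\right|\le\epsilon .$$
*In particular, no subsequence of the iterates converges weakly to $A^{-1}b$.*

The operator is coercive, so damped Richardson iteration and GMRES converge geometrically. If $E$ were zero, the two Krylov subspaces would coincide, and BCG would converge geometrically too [24].

## 3. The Construction.

We use one small parameter $Y>0$ and put $\Lambda=\log(1/Y)$. The letter $C$, and the constants implied by $O(\cdot)$ in our estimates, are absolute. We assume throughout that $Y$ is below a suitable absolute constant, and that $n$ is large in terms of $Y$. In particular, $n\ge\Lambda$. A function is called holomorphic on a closed set if it is holomorphic in a neighborhood of the set.

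The building block is the weight
$$W(s)=(N-1)!\,N^{1-N}\,s^{-N}e^{Ns},\qquad N\ge2,$$
whose residue at $0$ is $1$. Its orthogonal polynomials are Laguerre polynomials with negative parameter (cf. [12]). The only singularity of $W$ is at $0$, but the zeros of the $j$-th polynomial have the sum $j(N-j)/N$, which is positive for $0<j<N$. We first show that this displacement survives a weak external field. The proof uses identities of Freud's type [7].

**LEMMA 3.1.** *Let $V$ be holomorphic on $|s|\le8$, with $V(0)=0$ and $|V'|\le\eta\le N/100$. Put $\langle g\rangle=\operatorname{Res}_0(ge^VW)$. Then monic orthogonal polynomials $p_0,\dots,p_N$ exist, with $p_N=s^N$ and $h_j=\langle p_j^2\rangle\ne0$ for $j<N$. For $0\le j<N$:*

1. *$p_{j+1}=(s-\alpha_j)p_j-\beta_jp_{j-1}$, where $\beta_0=0$, $\beta_j=h_j/h_{j-1}$ for $j\ge1$, and*
$$\Big|\alpha_j-\frac{N-1-2j}{N}\Big|\le\frac{16\eta}N,\qquad\Big|\beta_j+\frac{j(N-j)}{N^2}\Big|\le\frac{32\eta}N .$$
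2. *$e^{-3N}\le|h_j|\le e^N$.*
3. *The zeros of $p_j$ lie in $|s|<3$, and their sum is within $16\eta$ of $j(N-j)/N$. For $|s|\ge3$ we have $|p_{j+1}/p_j-s|\le2$.*
4. *The principal part $r_j$ of $p_je^VW$ at $0$ satisfies $p_jr_j=h_js^{-1}(1+O(1/|s|))$ for $|s|\ge6$.*

*Proof.* Replace $V$ by $\tau V$, where $0\le\tau\le1$. For $\tau=0$, integration by parts shows that $p_j=N^{-j}W^{-1}(s^jW)^{(j)}$ is monic and orthogonal, with $h_j=(-N)^{-j}j!\,\langle s^j\rangle\ne0$ for $j<N$.

Consider any $\tau$ for which the Hankel determinants of orders $1,\dots,N$ are nonzero. Then $p_N=s^N$, because $s^N$ is orthogonal to everything. Let $J$ be the $N\times N$ tridiagonal matrix with rows $(\beta_j,\alpha_j,1)$. It represents multiplication by $s$ modulo $s^N$, so $\langle gp_jp_l\rangle=g(J)_{jl}h_l$.

The derivative of $sge^{\tau V}W$ has residue zero. Take $g=p_j^2$ and $g=p_jp_{j-1}$, and use $sp_j'=jp_j+\sigma_jp_{j-1}+\cdots$, where $\sigma_j=\alpha_0+\dots+\alpha_{j-1}$ is the sum of the zeros of $p_j$. We obtain
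$$N\alpha_j=N-1-2j-\tau\,(JV'(J))_{jj},\qquad N\beta_j=-\sigma_j-\tau\,(JV'(J))_{j,j-1}.\tag{3}$$
Since $\partial p_j/\partial\tau$ has degree less than $j$, we also have
$$dh_j/d\tau=V(J)_{jj}\,h_j.\tag{4}$$

Use the maximum row sum norm. If $\|J\|\le4$, Cauchy's estimates give $\|V(J)\|\le 16\eta$ and $\|JV'(J)\|\le16\eta$. Then (3) gives the bound on $\alpha_j$, hence the bound on $\sigma_j$, and hence the bound on $\beta_j$. These imply $|\alpha_j|\le1.16$ and $|\beta_j|\le0.57$, so in fact $\|J\|<3$. At $\tau=0$ this conclusion follows from (3) without any assumption on $\|J\|$. As long as $\|J\|\le4$, (4) keeps $|h_j|$ within a factor $e^{16\eta}$ of its initial value, so the Hankel determinants stay away from zero. By continuity, all these bounds persist up to $\tau=1$.

At $\tau=0$ we have $|h_j|=\prod_{l=1}^jl(N-l)/N^2\in[e^{-2N},1]$, and (2.) follows. The ratio bound in (3.), and with it the location of the zeros, follows from the recurrence by induction. Finally, with $x$ as the variable of the functional, orthogonality gives
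$$p_j(s)r_j(s)=p_j(s)\Big\langle\frac{p_j(x)}{s-x}\Big\rangle=\Big\langle\frac{p_j(x)^2}{s-x}\Big\rangle=h_j\big((sI-J)^{-1}\big)_{jj},$$
which proves (4.). $\square$

A superscript $0$ will refer to the case $V=0$. Define
$$M_N(X)=\cfrac1{s-\alpha^0_0-\cfrac{\beta_1^0}{\ddots-\cfrac{\beta^0_{N-1}}{s-\alpha_{N-1}^0-X}}}\;.$$
Then $\psi_N=M_N(0)=((sI-J^0)^{-1})_{00}$ is the principal part of $W$. The determinant formula for continued fractions gives
$$M_N(X)=\psi_N+\frac{h^0_{N-1}X}{s^N(s^N-Xp^0_{N-1})},\qquad|h^0_{N-1}|\le4^{1-N}.\tag{5}$$

We now join such blocks, by very weak links, into twelve infinite continued fractions. Put $N_k=\lceil100\cdot1.1^k\rceil$ for $k\ge1$ and $N_k=0$ for $k\le0$. For $k\ge1$,
$$N_{k+1}\le1.11N_k,\qquad3N_k\le N_{k+12}\le4N_k.$$
The links are
$$\varepsilon_k=Y^{10N_k-12N_{k-12}}\le Y^{6N_k}.$$

**LEMMA 3.2.** *There are functions $X_k$, $k\ge1$, holomorphic in $|s|>Y^3$, zero at infinity and with real Laurent coefficients, such that*
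$$X_k=\varepsilon_kM_{N_k}(X_{k+12}),\qquad|X_k|\le Y^{2N_k}.$$

*Proof.* Let $N=N_k$ and $|s|\ge Y^3$. We have $\psi_N=\sum_{l<N}((J^0)^l)_{00}\,s^{-l-1}$, and the zeros of $p^0_{N-1}$ lie in $|s|<3$. Therefore both $|\psi_N|$ and $|p_{N-1}^0/s^N|$ are at most $(4/Y^3)^N$. For $|X|\le Y^{6N}$, (5) gives
$$|\varepsilon_kM_N(X)|\le(4Y^3)^N+2Y^{6N}\le Y^{2N},\qquad|\varepsilon_kM_N'(X)|\le4|h^0_{N-1}|\le\tfrac12 .$$
Also $Y^{2N_{k+12}}\le Y^{6N}$. Hence the rational functions obtained by starting the recursion from $0$ at a large index converge uniformly as that index tends to infinity. The limits have the stated properties. $\square$

Let $\mathcal C=\{\pm10,\pm20,\dots,\pm120\}$. We call its elements *sites*. Let $w(z)=\sqrt{z^2-Y^2}$, with $w\sim z$ at infinity and the cut $[-Y,Y]$. For a parameter $\theta\in[1,2]$, our function is
$$f(z)=\frac1{w(z)}+\sum_{c\in\mathcal C}\varphi_c(z),\qquad\varphi_c(z)=i\theta\,X_{|c|/10}\Big(\frac{z-c}{iY}\Big).\tag{6}$$
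It is holomorphic outside the set
$$\mathcal K=[-Y,Y]\ \cup\ \bigcup_{c\in\mathcal C}\{|z-c|\le Y^4\}\ \subset\ \{|\operatorname{Im}z|\le Y^4\}.$$

**THEOREM 3.3.** *There are absolute constants $Y_0,\gamma,M>0$ with the following property. For $Y<Y_0$ and $\theta\in[1,2]$ there is $\kappa>0$ such that, for all large $n$,*
$$\Big|f_n(z)-\Big(f(z)-\frac2{w(z)}\Big)\Big|\le e^{-\kappa n}$$
*at all points of the half disc $\mathcal H=\{|z|<\gamma Y^3,\ \operatorname{Im}z>0\}$ outside at most $M$ discs of radius $e^{-\kappa n}$.*

The essential point is that $\mathcal H$ has height of order $Y^3$, while $\mathcal K$ has height $Y^4$. The proof follows this outline. As $n$ grows, the poles of $f_n$ near each site run through the blocks of that site. In the middle of a block their center of mass lies above the real axis. The blocks are staggered so that this is always happening at some site. The displaced poles bend the cut of $1/w$ upward, and beneath the bent cut $f_n$ approximates the other branch.

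## 4. Some Properties of the Local Approximants.

Fix a site $c$, and write
$$s=\frac{z-c}{iY},\qquad\mathcal D=\{|z-c|\le2\},\qquad\mathcal A=\{1\le|z-c|\le2\}.$$
On $\mathcal A$ we have $1/Y\le|s|\le2/Y$.

The blocks of this site are those with $k\equiv|c|/10 \pmod{12}$. Every index $l\ge0$ belongs to one of them, in the sense that
$$l=m+j,\qquad m=N_{k-12}+N_{k-24}+\cdots,\qquad0\le j<N_k .$$
For $k>12$ we have $N_k/4\le m\le N_k/2$. Define the *level* and the *displacement* of $l$ by
$$L(l)=10N_k+2j,\qquad\sigma(l)=j(N_k-j)/N_k\ge0 .$$
The level is strictly increasing in $l$. Let $l_0$ be the first index of the first block with $N_k\ge n/2000$. That block has $N_k<n/500$, so
$$l_0\le n,\qquad n/200\le L(l_0)\le n/50.\tag{7}$$

**LEMMA 4.1.** *Let $V$ be holomorphic on $\mathcal D$ and zero at $c$, with $|dV/ds|\le nY$. For each $l\ge l_0$ there exist a monic polynomial $\pi_l(s)$ of degree $l$, a constant $H_l\ne0$, a function $u_l$ holomorphic on $\mathcal D$, and a function $\delta_l$ holomorphic on $\mathcal A$, such that $u_l(\varphi_c-\delta_l)$ extends holomorphically to $\mathcal D$ and:*

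1. *$u_l=\pi_l\,(1+O(Y))$ and $\delta_l=\dfrac{H_le^{-V}}{s\,\pi_l^2}(1+O(Y))$ on $\mathcal A$.*
2. *$|H_{l+1}|\le|H_l|$, and $\pi_{l+1}=s\,\pi_l\,(1+O(Y))$ on $\mathcal A$.*
3. *$\log|\delta_l|=-\Lambda L(l)+O(l)$ on $\mathcal A$.*
4. *The zeros of $\pi_l$ lie in $|s|<3$, and their sum is $\sigma(l)+O(nY)$.*

*Proof.* Write $X_{|c|/10}$ as a single continued fraction $\hat\beta_0/(s-\hat\alpha_0-\hat\beta_1/(s-\hat\alpha_1-\cdots))$. Within block $k$, we have $\hat\alpha_{m+j}=\alpha_j^0$, $\hat\beta_m=\varepsilon_k$, and $\hat\beta_{m+j}=\beta_j^0$ for $j\ge1$. Let $T_l/U_l$ be the convergents. All coefficients have modulus at most $1$, so $|U_{l+1}/U_l-s|\le2$ for $|s|\ge3$, and the zeros of $U_l$ lie in $|s|<3$.

Let $l=m+j\ge l_0$ and $N=N_k$, so that $n\le2000N$. We have $X_{|c|/10}=\mathcal M(X_k)$, where
$$\mathcal M(X)=\frac{T_m-XT_{m-1}}{U_m-XU_{m-1}},\qquad
\mathcal M(X)-\mathcal M(X')=\frac{\hat\beta_0\cdots\hat\beta_{m-1}\,(X-X')}{(U_m-XU_{m-1})(U_m-X'U_{m-1})}.\tag{8}$$
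Apply Lemma 3.1 with $\eta=nY$, and set
$$X'=\varepsilon_k\Big(\psi_N-\frac{e^{-V}r_j}{p_j}\Big),\qquad u_l=p_j\,(U_m-X'U_{m-1}),\qquad \delta_l=i\theta\big(\mathcal M(X_k)-\mathcal M(X')\big),$$
$$\pi_l=U_mp_j,\qquad H_l=i\theta\,\hat\beta_0\cdots\hat\beta_m\,h_j .$$
By the definition of $r_j$, the function $p_jX'$ is holomorphic on $\mathcal D$. Hence so are $u_l$ and $u_l(\varphi_c-\delta_l)=i\theta p_j(T_m-X'T_{m-1})$.

On $\mathcal A$ we have $|V|\le2n$, and Lemma 3.1 gives
$$\frac{e^{-V}r_j}{p_j}=\frac{h_je^{-V}}{s\,p_j^2}(1+O(Y)),\qquad e^{-CN}Y^{2N}\le\Big|\frac{e^{-V}r_j}{p_j}\Big|\le e^{CN}.$$
Since $|\psi_N|\le1$ there, $|X'|\le1$. Thus both factors in the second denominator of (8), with $X=X_k$, equal $U_m(1+O(Y))$. By (5) and Lemma 3.2, $|M_N(X_{k+12})-\psi_N|\le2Y^{8N}$ on $\mathcal A$. Therefore
$$X_k-X'=\varepsilon_k\,\frac{e^{-V}r_j}{p_j}\,(1+O(Y)),$$
and (1.) follows.

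Inside a block, (2.) is contained in Lemma 3.1. If $j=N-1$, then
$$\pi_{l+1}=U_{m+N}=s^N(U_m-\varepsilon_k\psi_NU_{m-1})=U_mp_N(1+O(Y))=s\pi_l(1+O(Y)),$$
and $|H_{l+1}/H_l|\le e^{CN}\varepsilon_{k+12}\le1$.

The links up to and including $\varepsilon_k$ have the product $Y^{10N-2m}$, so $|H_l|=Y^{10N-2m}e^{O(N)}$. On $\mathcal A$, $|\pi_l|=Y^{-l}e^{O(l)}$. Since $\Lambda\le n\le 2000N$ and $N\le4l$, this proves (3.).

The $\alpha_j^0$ of a complete block sum to zero. So the zeros of $U_m$ sum to zero, and (4.) follows from Lemma 3.1. $\square$

For later use we note that, on $\mathcal A$,
$$\frac{\delta_{l+1}}{\delta_l}=\frac{H_{l+1}}{H_l}\,s^{-2}(1+O(Y)),\qquad|\delta_{l+1}|\le Y|\delta_l|.\tag{9}$$

## 5. The Poles of the Padé Approximant.

Let $P,Q$ satisfy (2) for the function (6), and put
$$R=Qf-P,\qquad\delta=R/Q=f-f_n,\qquad G=QR .$$
Then $G$ is holomorphic outside $\mathcal K$, and $G=O(1/z)$ at infinity. It is not identically zero, because $f$ is not rational.

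We call a polynomial *normalized* if it is a product of factors $(z-\xi)/\max(1,|\xi|)$, and we take $Q$ normalized. We need two elementary lemmas.

**LEMMA 5.1.** *Let $p$ be normalized, of degree at most $d$, and let $c\in\mathcal C\cup\{0\}$. Then $|p|\le C^d$ on $|z|\le125$, and the mean of $\log|p|$ over $|z-c|=\rho$ is $O(d)$ for $1\le\rho\le3$. For all $\rho\in(1,2)$ outside a set of measure $1/10$, we have $\log|p|=O(d)$ on the whole circle.*

*Proof.* The first two assertions hold factor by factor, since the mean of $\log|z-\xi|$ is $\log\max(\rho,|\xi-c|)$. On the circle, the logarithm of the modulus of one factor is bounded in absolute value by $C+\log^+\big(1/\big|\rho-|\xi-c|\big|\big)$. The integral of this bound over $1<\rho<2$ is $O(1)$. Sum over the factors and apply Markov's inequality. $\square$

**LEMMA 5.2.** *Let $\Sigma$ be a finite union of disjoint analytic Jordan curves. Let $\Phi$ be meromorphic on the rest of the Riemann sphere, and let it continue holomorphically across $\Sigma$ from each side. Suppose that $\Phi_{\rm inside}=e^{h}\Phi_{\rm outside}$, with $h$ holomorphic near $\Sigma$. Then*
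$$\Phi(z)=r(z)\exp\Big(\frac1{2\pi i}\oint_\Sigma\frac{h(x)\,dx}{x-z}\Big)$$
*for a rational function $r$. If $\Phi$ has no finite poles, then $r$ is a polynomial.*

*Proof.* The exponential has the same jump as $\Phi$, so the quotient is meromorphic on the sphere. $\square$

We begin with a crude estimate of the kind used in [16, 18].

**LEMMA 5.3.** *About each $c\in\mathcal C\cup\{0\}$ there is a circle of radius in $(1,2)$ on which $Q\ne0$ and $|\delta|\le Y^{n/30}$.*

*Proof.* Let $\Pi(z)=\prod_{c\in\mathcal C\cup\{0\}}(z-c)^{\lfloor n/25\rfloor}$. Then $\Pi R$ vanishes at infinity, so it equals the Cauchy integral of $\Pi Qf$ over the 25 circles $|x-c|=2Y$. On these circles $|f|\le C/Y$ and $|\Pi Q|\le C^nY^{\lfloor n/25\rfloor}$. On a circle supplied by Lemma 5.1 we have $|\Pi Q|\ge C^{-n}$. There $|\delta|\le e^{O(n)}Y^{\lfloor n/25\rfloor}\le Y^{n/30}$. $\square$

Let $\Gamma_0$ be such a circle about $0$.

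For a site $c$, write $Q=q_c\Omega_c$, where $q_c$ is the monic factor containing the zeros in $|z-c|<4$. The other zeros produce the field
$$V=2\log\big(\Omega_c/\Omega_c(c)\big).$$
It satisfies $|dV/ds|\le nY$ on $\mathcal D$, and we apply Lemma 4.1 with this $V$. We suppress the dependence on $c$ when it is clear. The function
$$v_l=Q\,u_l\,(\delta_l-\delta)=u_l\big(P-Q(f-\varphi_c)\big)-Q\,u_l(\varphi_c-\delta_l)$$
is holomorphic on $\mathcal D$.

Consider circles $|z-c|=\rho\in(1,2)$ on which $Q\ne0$. Call an index $l\ge l_0$ *early* if $|\delta|<|\delta_l|/2$ on one such circle, and *late* if $|\delta|>2|\delta_l|$ on one such circle.

The index $l_0$ is early, by (7), Lemma 4.1(3.) and Lemma 5.3. If $l$ is early, the winding number of $v_l$ on its circle is that of $Q$ minus $l+1$. This must be nonnegative, so $l<n$. All large indices are late, by (9). We can therefore define:

* $a=a_c$, the largest early index, with its circle $\Gamma_c$;
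* $a'=a_c+d_c$, the smallest late index greater than $a$, with its circle $\Gamma_c'$.

The central step is that these two indices are at most two apart.

**LEMMA 5.4.** *For every site, $d_c\le2$. Moreover, let $Z(z)=z\prod_{c\in\mathcal C}(z-c)^{d_c-1}$. There are nonzero polynomials $B$ and $B_c$, of degree at most $24$, such that*
$$G=\frac BZ\,e^{O(1)},\qquad q_c=s\,\pi_{a_c}B_c\,e^{O(1)}\tag{10}$$
*at all points whose distance from $\mathcal C\cup\{0\}$ is at least $3$. The exponents are holomorphic there. Every zero of $G$ outside $\Gamma_0$ and outside the discs $|z-c|\le2$ is a zero of $B$, with at least the same multiplicity.*

*Proof.* Let $d=\max_cd_c$. We continue $G$ across the circles with controlled jumps, so as to remove its singularities. For each site define
$$\Phi_c=\begin{cases}q_c/(s\pi_a)&\text{outside }\Gamma_c,\\ v_ae^V/(H_a\Omega_c)&\text{inside }\Gamma_c,\end{cases}
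\qquad
\Psi_c=\begin{cases}\pi_{a'}R&\text{in }\mathcal D\text{, outside }\Gamma_c',\\ -v_{a'}&\text{inside }\Gamma'_c.\end{cases}$$
Both are piecewise holomorphic. By Lemma 4.1, on $\mathcal A$,
$$\Phi_c=\frac{q_c}{s\pi_a}\Big(1-\iota\frac{\delta}{\delta_a}\Big)(1+O(Y)),\qquad\Psi_c=\pi_{a'}Q\,(\delta-\iota'\delta_{a'})(1+O(Y)),\tag{11}$$
where $\iota$ and $\iota'$ are the indicator functions of the interiors of $\Gamma_c$ and $\Gamma_c'$. The jump factors on these two circles are thus within $3/4$ of $1$, and have bounded holomorphic logarithms.

Near the origin, $f_{\rm reg}=f-1/w$ is holomorphic in $|z|<9$. Hence so is
$$G_0=Q^2-w^2(Qf_{\rm reg}-P)^2=2wG\,(1-w\delta/2).\tag{12}$$
Now put
$$\widehat G=\begin{cases}\Omega_c\Phi_c\Psi_c\,s^{1-d_c}&\text{in }|z-c|<2,\quad c\in\mathcal C,\\ G_0/(2z)&\text{inside }\Gamma_0,\\ G&\text{elsewhere.}\end{cases}$$
The jump factor on $|z-c|=2$ is $\pi_{a'}/(s^{d_c}\pi_a)$. By Lemma 4.1(2.), it has a holomorphic logarithm of size $O(d)$. The jump factor on $\Gamma_0$ is close to $1$, by Lemma 5.3.

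The function $Z\widehat G$ has no finite poles, and it grows at most like $z^{\sum(d_c-1)}$. Lemma 5.2 yields
$$Z\widehat G=B\,e^{O(d)},\qquad\Phi_c=B_c\,e^{O(1)},\qquad\deg B\le24(d-1),\tag{13}$$
with polynomials $B$ and $B_c$. The bounds on the exponents hold at distance at least $1/10$ from all the circles.

The zeros of $\Phi_c$ lie in $|z-c|<4$, where $Z\widehat G/\Phi_c$ is piecewise holomorphic. So $B_c$ divides $B$. All the assertions of the lemma will follow once we show that $d\le2$.

Suppose that $d\ge3$, and take a site with $d_c=d$. On $\mathcal A$ define
$$\Theta=\frac{\delta-\iota'\delta_{a'}}{1-\iota\,\delta/\delta_a}.$$
By (11) and Lemma 4.1,
$$\Big|\frac{\widehat G}{\Phi_c^2}\Big|=\big|\Omega_c^2s^2\pi_a^2\,\Theta\big|\,e^{O(d)}=\Big|\Omega_c(c)^2H_a\,s\,\frac{\Theta}{\delta_a}\Big|\,e^{O(d)} .$$
Choose a circle $\Gamma$ about $c$, of radius in $(1,2)$, which contains no zero of $Q$, keeps a distance $1/10$ from the three jump circles, and satisfies the conclusion of Lemma 5.1 for the normalized multiples of $B$ and $B_c$. The excluded radii have total measure at most $7/10$. By (13),
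$$\max_\Gamma\log|\Theta/\delta_a|-\min_\Gamma\log|\Theta/\delta_a|\le Cd.\tag{14}$$

The index $a+1$ is not early, so $|\delta|\ge|\delta_{a+1}|/2$ at some point of $\Gamma$. By (9), at that point
$$|\Theta|\ge\frac{|\delta|/2}{1+|\delta/\delta_a|}\ge\frac{|\delta_{a+1}|}8 .$$
The index $a'-1$ is not late, so $|\delta|\le2|\delta_{a'-1}|$ at some point of $\Gamma$. At that point
$$|\Theta|\le6|\delta_{a'-1}|\le6Y^{d-2}|\delta_{a+1}| .$$
By (9), $|\delta_{a+1}/\delta_a|$ is constant on $\Gamma$ up to a factor $1+O(Y)$. Comparison with (14) gives $(d-2)\Lambda\le Cd$. Since $d-2\ge d/3$, this is impossible for small $Y$. $\square$

Thus, as seen from the cut, the poles near a site behave like the zeros of $\pi_{a_c}$, with a bounded number of exceptions. We next show that some site is in the middle of a large block.

**LEMMA 5.5.** *There is an absolute constant $\gamma_1>0$ such that, for all large $n$, at least one site satisfies $\sigma(a_c)\ge\gamma_1n$.*

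*Proof.* Write $B$ as a constant of modulus $Y^{L_*}$ times a normalized polynomial. We claim that at every site
$$L(a)-Cn/\Lambda\le L_*\le L(a')+Cn/\Lambda.\tag{15}$$

Let $I(\rho)$ be the mean of $\log|R|$ over $|z-c|=\rho$. By (10) and Lemma 5.1, $I(3)=-\Lambda L_*+O(n)$. The function $I$ is convex in $\log\rho$ for $1\le\rho\le3$, and its slope is the winding number of $R$. For $\rho>2$ this number is at most the winding number of $G$, and hence at most $\deg B$. So the slope is at most $24$ throughout. On $\Gamma_c'$ the winding number of $R$ is that of $v_{a'}$ minus $a'$. So from $\Gamma_c'$ outward the slope is at least $-a'\ge-n-1$.

By Lemmas 4.1(3.) and 5.1, the mean of $\log|R|$ is at most $-\Lambda L(a)+O(n)$ on $\Gamma_c$, and at least $-\Lambda L(a')-O(n)$ on $\Gamma_c'$. The bounds on the slope carry both inequalities to $\rho=3$. This proves (15).

By (7) and (15), $L_*\ge n/400$. Choose $k$ with $10.4N_k\le L_*<10.4N_{k+1}$. Then $L_*<11.6N_k$, so $N_k\ge n/5000$. At a site that has the block $k$, (15) gives
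$$L(a)\le11.7N_k,\qquad L(a')\ge10.3N_k .$$
The levels of this block are $10N_k,10N_k+2,\dots,12N_k-2$. Since $L$ is increasing and $a<a'\le a+2$, the index $a$ belongs to this block, with $0.1N_k\le j\le0.9N_k$. Hence $\sigma(a)\ge0.09N_k$. $\square$

## 6. Convergence to the Wrong Branch.

*Proof of Theorem 3.3.* We pass to the two-sheeted surface of $w$, a standard device for square root singularities (cf. [17]). Put
$$z=\tfrac Y2(\zeta^{-1}+\zeta),\qquad w=\tfrac Y2(\zeta^{-1}-\zeta).$$
The cut plane corresponds to $|\zeta|<1$. We write $\zeta_\xi$ for the point of this disc that corresponds to $z=\xi$. The function
$$\chi(\zeta)=Q-w\,(Qf_{\rm reg}-P)$$
is holomorphic wherever $|z|<9$. For $|\zeta|<1$ we have $\chi(\zeta)=Q(2-w\delta)$ and $\chi(1/\zeta)=wR$. Consequently
$$\chi(\zeta)\chi(1/\zeta)=G_0,\qquad f_n-\Big(f-\frac2w\Big)=\frac2w\Big(1+\frac{\chi(1/\zeta)}{\chi(\zeta)}\Big)^{-1}.\tag{16}$$
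We must show that the ratio in the last expression is exponentially large.

Let $\widetilde Q$ be obtained from $Q$ by replacing each factor $q_c$ by $s\,\pi_{a_c}B_c$. By (10), it has the same degree as $Q$, and $Q=\widetilde Qe^{O(1)}$ on $|z|\le4$ with a holomorphic exponent. Here we use that, by (13), the formula for $q_c$ requires only that $z$ be away from $c$. Let $\mathcal Z$ be the multiset of the zeros of all the $\pi_{a_c}$, regarded as points of the $z$-plane. By Lemma 5.4, the zeros of $\widetilde Q$ outside $\Gamma_0$ consist of $\mathcal Z$ and $O(1)$ further points.

Choose $\rho_1\in(3,4)$ so that $B$ and $\widetilde Q$ have no zeros on $|z|=\rho_1$. On the $\zeta$-sphere define
$$\widehat\chi=\begin{cases}\widetilde Q(z)&\text{if }|\zeta|<1\text{ and }z\text{ is outside }\Gamma_0,\\ zB(z)/(Z(z)\widetilde Q(z))&\text{if }|\zeta|>1\text{ and }|z|>\rho_1,\\ \chi(\zeta)&\text{in the ring between these regions.}\end{cases}$$
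On the inner boundary of the ring, $\chi=Q(2-w\delta)$. On the outer boundary, $\chi$ equals $wG/Q$ evaluated in the cut plane. By Lemma 5.3 and (10), both jump factors have holomorphic logarithms of size $O(1)$.

A zero of $\chi$ in the ring is either a zero of $G_0$ inside $\Gamma_0$ or a zero of $G$ outside $\Gamma_0$. By (13), there are $O(1)$ of these, counted with multiplicity. Apart from $O(1)$ points, then, the finite zeros of $\widehat\chi$ are the $\zeta_\xi$ with $\xi\in\mathcal Z$, and its finite poles are the points $1/\zeta_\xi$ and a pole of order $\deg Q$ at $0$.

Lemma 5.2 now gives, for $1/2\le|\zeta|\le2$,
$$\log|\chi(\zeta)|=-\Upsilon(\zeta)+\log|r(\zeta)|+O(1),$$
where $r$ is rational with $O(1)$ zeros and poles, and
$$\Upsilon(\zeta)=\nu\log|\zeta|+\sum_{\xi\in\mathcal Z}\log\Big|\frac{1-\zeta\zeta_\xi}{1-\zeta_\xi/\zeta}\Big|,\qquad\nu=\deg Q-|\mathcal Z|\in[0,n].$$
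(The outer boundary of the ring has length $O(1/Y)$, but its distance from $\zeta$ is also of order $1/Y$.) Since $\Upsilon(1/\zeta)=-\Upsilon(\zeta)$,
$$\log\Big|\frac{\chi(1/\zeta)}{\chi(\zeta)}\Big|=2\Upsilon(\zeta)+\log\Big|\frac{r(1/\zeta)}{r(\zeta)}\Big|+O(1).\tag{17}$$

We evaluate $\Upsilon$ at $\zeta=-i$, which is the midpoint of the upper side of the cut. A point of $\mathcal Z$ has the form $\xi=c+iYs$ with $|s|<3$, and $\zeta_\xi=Y/(2\xi)+O(Y^3)$. Hence
$$\log\Big|\frac{1+i\zeta_\xi}{1-i\zeta_\xi}\Big|=\operatorname{Re}\frac{iY}\xi+O(Y^3)=\frac{Y^2\operatorname{Re}s}{c^2}+O(Y^3).$$
All displacements are nonnegative. By Lemma 4.1(4.) and Lemma 5.5, therefore,
$$\Upsilon(-i)=Y^2\sum_{c\in\mathcal C}\frac{\sigma(a_c)}{c^2}+O(nY^3)\ge2\gamma_2\,nY^2,$$
with an absolute constant $\gamma_2>0$.

Near $-i$ the gradient of $\Upsilon$ is $O(n)$, and for $z\in\mathcal H$ we have $|\zeta+i|\le C\gamma Y^2$. If $\gamma$ is a sufficiently small absolute constant, it follows that $\Upsilon\ge\gamma_2nY^2$ on $\mathcal H$.

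Finally, remove from $\mathcal H$ the points for which $\zeta$ or $1/\zeta$ is within $e^{-\kappa n}$ of a zero or pole of $r$. They are covered by $O(1)$ discs of radius $e^{-\kappa n}$ in the $z$-plane. At the remaining points, $\log|r(1/\zeta)/r(\zeta)|\ge-C(\kappa n+1)$. Take $\kappa$ to be a small absolute multiple of $Y^2$. Then (17) is at least $2\kappa n$ for large $n$. Since $|w|\ge Y/2$ on $\mathcal H$, the theorem follows from (16). $\square$

*Proof of Theorem 2.2.* Fix $\theta=1$, and fix $Y$ so small that Theorem 3.3 holds and $4Y<\gamma$. For large $\varrho$, the set $\mathcal K$ lies in the open disc $|z+i\varrho|<\varrho+2Y^4$. Put
$$z(u)=-i\varrho+\frac{i(\varrho+2Y^4)}u,\qquad F(u)=if(z(u)),\qquad F^*(u)=F(u)-\frac{2i}{w(z(u))}.$$
Then $F$ is holomorphic on $|u|\le1$, and its approximant $[n/n]$ is $if_n(z(u))$. The symmetry $f(-\bar z)=-\overline{f(z)}$ shows that $F$ has real Taylor coefficients.

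The nonempty open set $\mathcal H\cap\{\operatorname{Im}z>2Y^4\}$ corresponds to an open subset of $|u|<1$ that meets the real axis. Let $\Delta$ be a disc with real center whose closure lies in this subset. On $\Delta$ we have $|F^*-F|=2/|w|\ge1$, and the change of variable is bi-Lipschitz. Theorem 3.3 gives the assertion, with a smaller $\kappa$. $\square$

## 7. The Linear System.

*Proof of Theorem 2.3.* Rotate the function (6) by setting
$$g(x)=if(ix)=\frac1{\sqrt{x^2+Y^2}}-\theta\sum_{c\in\mathcal C}X_{|c|/10}\Big(\frac{x+ic}Y\Big).$$
By Cauchy's formula, $g(x)=\int d\mu(y)/(x-y)$. Here $\mu$ is the arcsine probability measure on $[-iY,iY]$ plus a complex measure on the circles $|y+ic|=2Y^4$. By Lemma 3.2, the second part has total variation $O(Y^{200})$. Reflection in the real axis takes $\mu$ to its complex conjugate.

Each Hankel determinant of the moments of $\mu$ is a polynomial in $\theta$. It is nonzero at $\theta=0$, where $\mu$ is a positive measure on a segment through the origin. We may therefore fix $\theta\in[1,2]$ so that none of these determinants vanishes.

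Let the Hilbert space consist of the functions $v\in L^2(|\mu|)$ with $v(\bar y)=\overline{v(y)}$. The $L^2$ inner product is real on this space. Let $T_0$ be multiplication by $y$, let $b_0=1$, and let $\tilde b_0=\overline{d\mu/d|\mu|}$. Then
$$\tilde b_0^{\,T}(xI-T_0)^{-1}b_0=g(x),\qquad\|T_0\|\le121,\qquad\tfrac12\|T_0+T_0^T\|\le2Y^4 .$$

We now make the two starting vectors equal. The difference $v=\tilde b_0-b_0$ is supported on the small circles, so $\|v\|=O(Y^{100})$, while $\|b_0\|\ge1$. The symmetric operator
$$D=I+\frac{vb_0^T+b_0v^T}{\|b_0\|^2}-\frac{(v^Tb_0)\,b_0b_0^T}{\|b_0\|^4}$$
satisfies $Db_0=\tilde b_0$ and $\|D-I\|=O(Y^{100})$. With $T=D^{1/2}T_0D^{-1/2}$ and $b=D^{1/2}b_0$, we obtain
$$b^T(xI-T)^{-1}b=g(x),\qquad\tfrac12\|T+T^T\|\le3Y^4 .$$

The radii of the exceptional discs in Theorem 3.3 have a finite sum. We can therefore choose $\lambda\in(\gamma Y^3/2,\gamma Y^3)$ so that $i\lambda$ lies in only finitely many of them, and so that $\lambda$ is not a zero of any Padé denominator of $g$. Put $A=I-T/\lambda$. Then $A=I+S+E$, with $S$ skew-symmetric and $\|E\|\le6Y/\gamma$.

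By Lemma 2.1, BCG never breaks down, and $b^Tx_n=\lambda g_n(\lambda)=i\lambda f_n(i\lambda)$. Write $g(\lambda)=(\lambda^2+Y^2)^{-1/2}+t$, where $t=O(Y^{200})$ by Lemma 3.2. Theorem 3.3 gives
$$b^TA^{-1}b=\frac{\lambda}{\sqrt{\lambda^2+Y^2}}+\lambda t,\qquad b^Tx_n\longrightarrow-\frac{\lambda}{\sqrt{\lambda^2+Y^2}}+\lambda t,$$
and the convergence is geometric. It remains only to take $Y$ small in terms of $\epsilon$. $\square$

In exact arithmetic, CSBCG computes a subset of the BCG iterates. It therefore fails on this system whatever its stepping rule, and so does every variant that takes longer composite steps.

For a fixed matrix, BCG without breakdown terminates at the solution. The example nevertheless has a finite-dimensional form, with constants independent of the dimension.

**COROLLARY 7.1.** *Let $0<\epsilon<1$. There are constants $C_\epsilon$ and $n_\epsilon$ with the following property. For every $m\ge n_\epsilon$ there is a real system $A_mx=b$ of order at most $2m+3$, with*
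$$A_m=I+S_m+E_m,\qquad S_m^T=-S_m,\qquad\|S_m\|\le C_\epsilon,\qquad\|E_m\|\le\epsilon,$$
*on which BCG, with $x_0=0$ and $\tilde r_0=b$, takes $m$ steps without breakdown and gives $b^Tx_n<0<b^Tx$ for all $n_\epsilon\le n\le m$.*

*Proof.* Compress the operator of Theorem 2.3 orthogonally to the subspace
$$K_{m+1}(A,b)+K_{m+1}(A^T,b)+\operatorname{span}(A^{-1}b).$$
This preserves the splitting, the norm bounds, the solution and the first $m$ steps of BCG. $\square$

We close with the limits of these results. The value of $Y$ that our estimates require is far too small for a numerical experiment, and we make no claim about how often such behavior occurs in practice. The disc $\Delta$ is very small and lies close to the unit circle. The construction says nothing about the Baker–Gammel–Wills conjecture for entire functions.
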